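# Adaptive Trust Region Policy Optimization: A Short Proof of Global Convergence and Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Shani, Efroni and Mannor showed that sample-based trust region policy optimization (TRPO) approaches the global optimum at rate $\tilde O(1/\sqrt N)$, and at rate $\tilde O(1/N)$ in regularized MDPs. Their theorem needs only restarts and a finite concentrability coefficient. Later analyses of policy mirror descent are shorter, but they require accurate estimates at every state, which restarts do not supply. We give a short, self-contained proof of the original theorem. It rests on two observations. Skipping an unvisited state is the same as updating it with a bounded fictitious estimate. One application of Hoeffding's inequality then controls the real and fictitious estimates together. The proof also removes a factor $A^2$, where $A$ is the number of actions, from the entropy-regularized rate.

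## 1 Introduction

In reinforcement learning (RL), a policy must be improved using only the states and costs that the agent happens to observe. Trust region methods (Schulman et al. 2015) do this by estimating action values and taking a cautious step toward cheaper actions.

**Adaptive TRPO:** Shani, Efroni and Mannor (2020), henceforth SEM, interpreted this step as mirror descent. Their main theorem (their Theorem 5) concerns Sample-Based TRPO, which collects trajectories from a restart distribution and updates the policy only at sampled states. Their proof passes through an exact version of the algorithm and an importance-weighted optimality condition. It then needs bounds on the mirror-map gradients and on their increments, as well as two truncation estimates.

**Policy Mirror Descent:** The optimization part of this argument has since been streamlined, notably by Lan (2023) and Xiao (2022). Their analyses update every state and measure estimation error in the maximum norm. Under restarts, a rare state is usually missing from the batch, so it is neither updated nor accurately estimated. This leaves the following question.

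> ***Can the restart setting be made as easy as the setting in which every state is evaluated?***

We show that it can. Sections 2–4 give the optimization argument, in a form that tolerates errors that are small on average. Section 5 reduces Sample-Based TRPO to that form. Our contributions are:

- We prove SEM's main theorem for both geometries, with and without regularization, under the same assumption and with the same step sizes. Their theorems on Uniform and Exact TRPO follow along the way.
- We replace the sampling analysis by two elementary lemmas (Lemmas 6 and 7). They require no estimates of visit counts or of the increments of the mirror-map gradient.
- We obtain explicit constants, and lower the factor $A^2\log^3N$ in SEM's entropy-regularized analysis to $\log N$.

All proofs appear in full in the appendices. The only outside inequalities they use, beyond elementary ones, are those of Pinsker and Hoeffding.

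## 2 Mirror Descent on the Simplex

Let $\Delta$ be the probability simplex over $A\ge2$ actions. We consider two geometries.

- **Euclidean:** $\omega(p)=\frac12\|p\|_2^2$, with $C_{\omega,1}=\sqrt A$ and $D_\omega=1$.
- **Non-Euclidean:** $\omega(p)=\sum_a p(a)\log p(a)+\log A$, with $C_{\omega,1}=1$ and $D_\omega=\log A$.

The Bregman distance is $B(p,x)=\omega(p)-\omega(x)-\langle\nabla\omega(x),p-x\rangle$. In the non-Euclidean case its second argument will always be strictly positive. On $\Delta$,

$$0\le\omega\le D_\omega,\qquad B(p,x)\ge\frac{\|p-x\|_1^2}{2C_{\omega,1}^2}.\tag{1}$$

The last inequality is Cauchy–Schwarz in the first geometry and Pinsker's inequality in the second.

Fix a regularization weight $\lambda\ge0$ and a step size $t>0$ with $\lambda t<1$. The mirror descent step from $x$ with cost vector $z$ is

$$\mathrm{MD}_t(x,z)=\arg\min_{p\in\Delta}\ \big\{t\langle z+\lambda\nabla\omega(x),p\rangle+B(p,x)\big\}.\tag{2}$$

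In the Euclidean case, this is the projection of $(1-\lambda t)x-tz$ onto $\Delta$. In the non-Euclidean case, it is proportional to $x(a)^{1-\lambda t}e^{-tz(a)}$, and so remains strictly positive.

Put $\beta=1/t-\lambda>0$. Dividing the objective in (2) by $t$ and dropping constants shows that the step also minimizes

$$F(p)=\langle z,p\rangle+\lambda\omega(p)+\beta B(p,x).\tag{3}$$

The following standard estimate describes a step taken with $z$ when the true cost is $q$.

**Lemma 1 (One Step).** *Let $y=\mathrm{MD}_t(x,z)$. For all $q\in\mathbb R^A$ and $p\in\Delta$,*

$$\langle q,x-p\rangle+\lambda\omega(y)-\lambda\omega(p)\le\beta B(p,x)-(\beta+\lambda)B(p,y)+\frac{C_{\omega,1}^2\|q\|_\infty^2}{2\beta}+2\|z-q\|_\infty .$$

## 3 Preliminaries and Notations

Consider an MDP with a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, transition kernel $P$, costs $c(s,a)\in[0,C_{\max}]$ and discount $\gamma\in(0,1)$. A policy $\pi$ assigns $\pi(s)\in\Delta$ to each state and induces a transition matrix $P^\pi$. For a table $q\in\mathbb R^{S\times A}$, we write $q(s)$ for its row at $s$.

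The regularized cost, value and $q$-function are

$$c^\pi_\lambda(s)=\langle c(s),\pi(s)\rangle+\lambda\omega(\pi(s)),\qquad v^\pi=(I-\gamma P^\pi)^{-1}c^\pi_\lambda,$$

$$q^\pi(s,a)=c(s,a)+\lambda\omega(\pi(s))+\gamma\sum_{s'}P(s'\mid s,a)\,v^\pi(s').$$

Set

$$C_{\max,\lambda}=C_{\max}+\lambda D_\omega,\qquad Q=\frac{C_{\max,\lambda}}{1-\gamma},\qquad G=C_{\omega,1}Q.$$

Then $0\le q^\pi\le Q$ and $v^\pi(s)=\langle q^\pi(s),\pi(s)\rangle$.

Distributions on states are row vectors, and $d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$ is the discounted occupancy measure. The objective is $\mu v^\pi$ for a given distribution $\mu$. Let $\pi^*$ be an optimal policy for the given $\lambda$, and write $v^*=v^{\pi^*}$ and $d^*=d_{\mu,\pi^*}$.

Values are compared through the identity of Kakade and Langford (2002), in its regularized form.

**Lemma 2 (Performance Difference).** *For any policies $\pi,\pi'$ and any distribution $\mu$,*

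$$(1-\gamma)(\mu v^\pi-\mu v^{\pi'})=\sum_s d_{\mu,\pi'}(s)\Big[\langle q^\pi(s),\pi(s)-\pi'(s)\rangle+\lambda\omega(\pi(s))-\lambda\omega(\pi'(s))\Big].$$

Every algorithm below starts from the uniform policy $\pi_0$ and uses SEM's step sizes,

$$t_k=\frac1{G\sqrt{k+1}}\quad(\lambda=0),\qquad\qquad t_k=\frac1{\lambda(k+2)}\quad(\lambda>0).$$

Let $H_N=\sum_{k=0}^N\frac1{k+1}\le1+\log(N+1)$. The optimization error in all our results is

$$\rho_N=\begin{cases}\dfrac{C_{\omega,1}C_{\max}(D_\omega+H_N)}{(1-\gamma)^2\sqrt{N+1}}&\text{if }\lambda=0,\\[3ex]\dfrac{2\,C_{\omega,1}^2C_{\max,\lambda}^2H_N}{\lambda(1-\gamma)^3(N+1)}&\text{if }\lambda>0.\end{cases}$$

## 4 Uniform Trust Region Policy Optimization

Uniform TRPO sets $\pi_{k+1}(s)=\mathrm{MD}_{t_k}(\pi_k(s),q^{\pi_k}(s))$ at every state. We analyze it with arbitrary tables $\hat q_k$ in place of $q^{\pi_k}$, so that the argument is needed only once. The statement is deterministic.

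**Proposition 3 (Convergence with Errors).** *Suppose that, for every $k$,*

1. *$\pi_{k+1}(s)=\mathrm{MD}_{t_k}(\pi_k(s),\hat q_k(s))$ whenever $d^*(s)>0$;*
2. *$\sum_s d^*(s)\,\|\hat q_k(s)-q^{\pi_k}(s)\|_\infty\le\eta$.*

*Then, for every $N$,*

$$\min_{0\le k\le N}\mu v^{\pi_k}-\mu v^*\le\rho_N+\frac{2\eta}{1-\gamma}.$$

With exact tables the values never increase, so the last iterate is the best one. This gives SEM's Theorem 2. Both results are proved in Appendix B.

**Theorem 4 (Convergence Rate: Uniform TRPO).** *Uniform TRPO satisfies $\|v^{\pi_N}-v^*\|_\infty\le\rho_N$ for every $N$.*

## 5 Exact and Sample-Based TRPO

From now on, trajectories start from a restart distribution $\nu$. The only coverage condition is the one SEM use.

**Assumption 1 (Finite Concentrability).** $C^{\pi^*}:=\max_{s:\,d^*(s)>0}\,d^*(s)/\nu(s)<\infty$.

### 5.1 Warm Up: Exact TRPO

Exact TRPO makes the update of Uniform TRPO at states with $d_{\nu,\pi_k}(s)>0$ and leaves the others unchanged. Since $d_{\nu,\pi_k}\ge(1-\gamma)\nu$, Assumption 1 ensures that it updates the whole support of $d^*$. Proposition 3 therefore applies with $\eta=0$.

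**Corollary 5.** *Under Assumption 1, Exact TRPO satisfies $\mu v^{\pi_N}-\mu v^*\le\rho_N$ for every $N$.*

### 5.2 Sample-Based TRPO

Fix an accuracy $\epsilon>0$ and a positive integer horizon $T\ge\frac1{1-\gamma}\log\frac Q\epsilon$. The choice $T=\infty$ is also allowed. Let $e_a$ denote the $a$-th unit vector.

> **Algorithm: Sample-Based TRPO, iteration $k$**
>
> 1. Independently for $m=1,\dots,M_k$:
>    - Start from $\nu$ and follow $\pi_k$. Stop before each transition with probability $1-\gamma$, and in any case after $T$ transitions. Call the final state $s_m$.
>    - Draw $a_m$ uniformly from $\mathcal A$.
>    - Run a $T$-step rollout from $(s_m,a_m)$, following $\pi_k$ after the first action. Let $R_m$ be the discounted sum of the costs $c(s,a)+\lambda\omega(\pi_k(s))$ along it.
>    - Set $Y_m=A\,R_m\,e_{a_m}$.
> 2. At each *visited* state $s\in\{s_1,\dots,s_{M_k}\}$, let $\hat q_k(s)$ be the average of the $Y_m$ with $s_m=s$. Set $\pi_{k+1}(s)=\mathrm{MD}_{t_k}(\pi_k(s),\hat q_k(s))$.
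> 3. At every other state, set $\pi_{k+1}(s)=\pi_k(s)$.

The vectors $Y_m$ and their averages lie in the cube $[0,AQ]^A$. Our first observation is that step 3 is a special case of the update in step 2, with an input from the same cube.

**Lemma 6 (A Skipped Update Is an Update).** *For every $k$ and $s$, some $z\in[0,AQ]^A$ satisfies $\mathrm{MD}_{t_k}(\pi_k(s),z)=\pi_k(s)$.*

We use this $z$ to fill in the missing rows of $\hat q_k$. Such a row may be far from the truth. Our second observation is that the completed table is nevertheless accurate on average, however its missing rows were filled.

**Lemma 7 (Every Completion Is Accurate).** *Let $(s_m,Y_m)_{m\le M}$ be i.i.d. in $\mathcal S\times[0,K]^A$, with $s_m\sim d$ and $\mathbb E[Y_m\mid s_m]=f(s_m)$. Suppose that*

$$M\ge\frac{2K^2}{\epsilon^2}\Big(S\log(4A)+\log\frac1\delta\Big).$$

*Then, with probability at least $1-\delta$, every table $\hat f\in[0,K]^{S\times A}$ with*

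$$\sum_{m:\,s_m=s}\big(\hat f(s)-Y_m\big)=0\quad\text{for all }s\tag{4}$$

*satisfies $\sum_s d(s)\|\hat f(s)-f(s)\|_\infty\le\epsilon$.*

At a visited state, (4) says that $\hat f(s)$ is the sample average. At an unvisited state it is vacuous. Working with this equation avoids both dividing by visit counts and separating rare states from frequent ones.

The two lemmas supply the two hypotheses of Proposition 3, and the main theorem follows (Appendix C).

**Theorem 8 (Convergence Rate: Sample-Based TRPO).** *Let Assumption 1 hold, let $\epsilon>0$ and $\delta\in(0,1)$, and take batch sizes*

$$M_k\ge\frac{2A^2C_{\max,\lambda}^2}{(1-\gamma)^2\epsilon^2}\Big(S\log(4A)+\log\frac{2(k+1)^2}{\delta}\Big).\tag{5}$$

*With probability greater than $1-\delta$, the following holds simultaneously for all $N\ge1$.*

1. *(Unregularized) If $\lambda=0$,*
$$\min_{0\le k\le N}\mu v^{\pi_k}-\mu v^*\le\frac{C_{\omega,1}C_{\max}(D_\omega+H_N)}{(1-\gamma)^2\sqrt{N+1}}+\frac{4C^{\pi^*}\epsilon}{(1-\gamma)^2}.$$

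2. *(Regularized) If $\lambda>0$,*
$$\min_{0\le k\le N}\mu v^{\pi_k}-\mu v^*\le\frac{2\,C_{\omega,1}^2C_{\max,\lambda}^2H_N}{\lambda(1-\gamma)^3(N+1)}+\frac{4C^{\pi^*}\epsilon}{(1-\gamma)^2}.$$

This contains SEM's Theorem 5. Their $O(\cdot)$ notation suppresses logarithms. The factors $\log N$ and $\log(k+1)$ appear in the full statement in their Appendix E.6, and the batch sizes required there satisfy (5). Their regularized bound has an additional factor $C_{\omega,2}$, equal to $A^2$ in the non-Euclidean case.

Each sample uses $O(T)$ transitions. Take the smallest admissible $T$ and $M_k$, and choose $N$ so that $\rho_N\le\epsilon/(1-\gamma)^2$. This gives SEM's sample complexities for error $O(C^{\pi^*}\epsilon/(1-\gamma)^2)$, again without $C_{\omega,2}$.

| Method | Transitions, up to constants and logarithms |
|---|---|
| TRPO | $C_{\omega,1}^2A^2C_{\max}^4\,(S+\log\frac1\delta)\,\big/\,\big((1-\gamma)^3\epsilon^4\big)$ |
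| Regularized TRPO | $C_{\omega,1}^2A^2C_{\max,\lambda}^4\,(S+\log\frac1\delta)\,\big/\,\big(\lambda(1-\gamma)^4\epsilon^3\big)$ |

**Remark 1 (Where the Proof Becomes Shorter).** SEM apply concentration to the optimality condition of the update. Their summands contain $\nabla\omega(\pi_k)$ and $\nabla\omega(\pi_{k+1})-\nabla\omega(\pi_k)$, which must be bounded in each geometry (their Lemmas 25–27). The second quantity depends on the whole batch, so the summands in their Lemma 20 are not independent as written. Lemma 7 concerns only the raw samples, so neither issue arises. We also need no estimate of the bias from truncating the state sampler, because we use only that its law dominates $(1-\gamma)\nu$.

**Remark 2 (Misprints in the Original Algorithm).** Update (2) is the one that SEM define through their proximal problem and use in their proofs. Their Algorithm 2 instead prints the Euclidean solution as the projection of $x-\frac{t}{1-\lambda t}z$. The two agree for $\lambda=0$. For $\lambda>0$ the printed formula is wrong: with one state and costs $(0,\lambda/2)$, its exact iterates converge to $(1,0)$, whereas $\pi^*=(\frac34,\frac14)$. We have also corrected an inverted logarithm in $T$, and an interchange of $\gamma$ with $1-\gamma$, in their Appendix E.2.

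## 6 Related Works

The optimization half of our proof is assembled from known ideas. Combining a performance difference identity with a regret bound at each state goes back to Even-Dar, Kakade and Mansour (2009). Agarwal et al. (2021) give a version for the natural policy gradient in which errors are averaged under the comparator's occupancy measure. Lemma 1 rests on the three-point inequality (Chen and Teboulle 1993). Keeping the regularizer intact and telescoping it is the device of composite mirror descent (Duchi et al. 2010), which SEM also use for Uniform TRPO.

The closest simplified analyses are those of Lan (2023) and Xiao (2022), and Proposition 3 is a variant of their recursions. These works, like Zhan et al. (2023), obtain stronger rates when all states are updated and the evaluation error is controlled uniformly. Assumption 1 and the batch sizes (5) give no such control.

Lan, Li and Zhao (2022) do treat partial updates. They reweight the Bregman potential by inverse sampling probabilities, and their basic rates involve the smallest such probability over the relevant states. Lemmas 6 and 7 avoid both features. Sherman, Koren and Mansour (2025) study on-policy mirror descent for general policy classes, using local smoothness and added exploration. Chen et al. (2026) analyze a temporal-difference variant along a single trajectory. These results concern other algorithms or assumptions. We know of no proof of SEM's sample-based theorem other than their own.

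Our two sampling lemmas also have precedents. That entropy-regularized iterates are softmaxes of averaged $q$-estimates is well known (Vieillard et al. 2020; Zhan et al. 2023). A union bound over signs is the classical route to $\ell_1$ concentration (Weissman et al. 2003). Union bounds over deterministic policies appear in Kakade (2003) and in SEM, who also pass to the vertices of a polytope. What we add is the use of a bounded fictitious estimate to represent a skipped update, together with concentration over all solutions of (4).

## 7 Conclusions and Future Work

Sample-Based TRPO is Uniform TRPO run on a completed table of estimates, and every bounded completion is accurate on average. The standard mirror descent argument then gives both of SEM's rates. Lemma 7 does not refer to the policy update, so it may also apply to other methods that act only on visited states. It would be interesting to combine it with a martingale argument, so that errors from different iterations cancel and smaller batches suffice.

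## Appendix A: Two Standard Lemmas

**Proof of Lemma 1.** The function $F$ in (3) is $(\beta+\lambda)\omega$ plus an affine function, and $y$ minimizes it over $\Delta$. Hence

$$F(p)-F(y)=\langle\nabla F(y),p-y\rangle+(\beta+\lambda)B(p,y)\ge(\beta+\lambda)B(p,y).$$

Written out, this is the first of the following three inequalities:

$$\begin{aligned}
\langle z,y-p\rangle+\lambda\omega(y)-\lambda\omega(p)&\le\beta B(p,x)-(\beta+\lambda)B(p,y)-\beta B(y,x),\\
\langle q-z,y-p\rangle&\le2\|z-q\|_\infty,\\
\langle q,x-y\rangle&\le\beta B(y,x)+C_{\omega,1}^2\|q\|_\infty^2/(2\beta).
\end{aligned}$$

The second holds because $\|y-p\|_1\le2$. The third follows from $\langle q,x-y\rangle\le\|q\|_\infty\|x-y\|_1$, the AM–GM inequality and (1). Adding the three proves the lemma. ∎

**Proof of Lemma 2.** We have $(I-\gamma P^{\pi'})(v^\pi-v^{\pi'})=v^\pi-c_\lambda^{\pi'}-\gamma P^{\pi'}v^\pi$. By the definition of $q^\pi$, the $s$-th entry of the right side is the bracket in the lemma. Multiply on the left by $d_{\mu,\pi'}$. ∎

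## Appendix B: Uniform and Exact TRPO

### B.1 Proof of Proposition 3

Put $\beta_k=1/t_k-\lambda$ and

$$g_k=(1-\gamma)(\mu v^{\pi_k}-\mu v^*)-2\eta,\qquad B_k=\sum_sd^*(s)B(\pi^*(s),\pi_k(s)),\qquad W_k=\sum_sd^*(s)\,\omega(\pi_k(s)).$$

Apply Lemma 1 with $x=\pi_k(s)$, $z=\hat q_k(s)$, $q=q^{\pi_k}(s)$ and $p=\pi^*(s)$. Averaging over $d^*$ and using Lemma 2 gives

$$g_k\le\beta_kB_k-(\beta_k+\lambda)B_{k+1}+\lambda(W_k-W_{k+1})+\frac{G^2}{2\beta_k}.\tag{6}$$

Both $B_k$ and $W_k$ are nonnegative. Since $\nabla\omega(\pi_0(s))$ has equal coordinates, $B_0+W_0=\sum_sd^*(s)\,\omega(\pi^*(s))\le D_\omega$.

**The unregularized case.** Here $\beta_k=G\sqrt{k+1}$. Dividing (6) by $\beta_k$ and summing gives $\sum_{k=0}^N g_k/\beta_k\le D_\omega+H_N/2$. Since $\sum_{k=0}^N1/\beta_k\ge\sqrt{N+1}/G$,

$$\min_{k\le N}g_k\le\frac{G\,(D_\omega+H_N/2)}{\sqrt{N+1}}\le(1-\gamma)\rho_N.$$

**The regularized case.** Here $\beta_k=\lambda(k+1)$, so $\beta_k+\lambda=\beta_{k+1}$ and (6) telescopes as it stands:

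$$\sum_{k=0}^Ng_k\le\lambda D_\omega+\frac{G^2H_N}{2\lambda}\le\frac{2G^2H_N}{\lambda}.$$

For the last step, $G\ge\lambda D_\omega$ and $D_\omega\ge\log2>\frac23$ give $\lambda D_\omega\le3G^2/(2\lambda)$. Dividing by $N+1$ yields $\min_{k\le N}g_k\le(1-\gamma)\rho_N$. ∎

### B.2 Proofs of Theorem 4 and Corollary 5

In both algorithms, $\pi_{k+1}(s)$ either equals $\pi_k(s)$ or minimizes (3) with $x=\pi_k(s)$ and $z=q^{\pi_k}(s)$. In either case $F(\pi_{k+1}(s))\le F(\pi_k(s))$. Thus every bracket in Lemma 2 is nonnegative for $(\pi,\pi')=(\pi_k,\pi_{k+1})$, and $\mu v^{\pi_k}$ is nonincreasing in $k$.

Proposition 3 with $\eta=0$ now gives $0\le\mu v^{\pi_N}-\mu v^*\le\rho_N$. For Uniform TRPO this holds for every $\mu$, and in particular for every point mass. ∎

## Appendix C: Sample-Based TRPO

### C.1 Proof of Lemma 6

It suffices that $z+\lambda\nabla\omega(\pi_k(s))$ have equal coordinates, because the objective in (2) is then $B(p,\pi_k(s))$ plus a constant.

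If $\lambda=0$, take $z=0$. In the Euclidean case, take $z=\lambda(\mathbf 1-\pi_k(s))$, which lies in the cube because $\lambda\le Q$.

In the remaining case, we need $z_k\in[0,AQ]^A$ with $\pi_k(s)\propto e^{-z_k/\lambda}$. Start with $z_0=0$. When $s$ is skipped, keep $z_{k+1}=z_k$. When $s$ is updated, the closed form of (2) lets us take

$$z_{k+1}=(1-\lambda t_k)z_k+\lambda t_k\,\hat q_k(s),$$

which is a convex combination of two points of the cube. ∎

### C.2 Proof of Lemma 7

For signs $\sigma\in\{\pm1\}^{\mathcal S}$, actions $b\in\mathcal A^{\mathcal S}$ and levels $u\in[0,K]^{\mathcal S}$, define

$$X(\sigma,b,u)=\sum_sd(s)\,\sigma_s\big(u_s-f(s,b_s)\big)-\frac1M\sum_{m=1}^M\sigma_{s_m}\big(u_{s_m}-Y_m(b_{s_m})\big).$$

For a fixed triple, this is the expectation minus the average of $M$ i.i.d. variables in $[-K,K]$. By Hoeffding's inequality (Hoeffding 1963), such a difference exceeds $\epsilon$ with probability at most $e^{-M\epsilon^2/(2K^2)}\le\delta/(4A)^S$.

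There are $(4A)^S$ triples with $u\in\{0,K\}^{\mathcal S}$. With probability at least $1-\delta$, therefore, $X\le\epsilon$ for all of them. Since $X$ is affine in $u$, on this event $X\le\epsilon$ for every triple with $u\in[0,K]^{\mathcal S}$.

Now let $\hat f$ satisfy (4). Choose $\sigma_s$ and $b_s$ so that

$$\sigma_s\big(\hat f(s,b_s)-f(s,b_s)\big)=\|\hat f(s)-f(s)\|_\infty,$$

and put $u_s=\hat f(s,b_s)$. The first sum in $X(\sigma,b,u)$ is then the error to be bounded, and the second sum vanishes by (4). ∎

### C.3 Proof of Theorem 8

At each state not visited in iteration $k$, define $\hat q_k(s)$ to be the vector from Lemma 6. Hypothesis 1 of Proposition 3 now holds at every state. The completed table lies in $[0,AQ]^{S\times A}$ and satisfies (4).

Condition on the history before iteration $k$, and let $d_k$ be the law of $s_m$. The sampler stops immediately with probability $1-\gamma$, so $d_k\ge(1-\gamma)\nu$. Assumption 1 then gives

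$$d^*\le\frac{C^{\pi^*}}{1-\gamma}\,d_k.$$

Let $f_k(s,a)$ be the expected cost of the $T$-step rollout from $(s,a)$. Since $a_m$ is uniform, $\mathbb E[Y_m\mid s_m]=f_k(s_m)$. The omitted tail of the rollout gives $\|f_k-q^{\pi_k}\|_\infty\le\gamma^TQ\le\epsilon$.

Apply Lemma 7 with $K=AQ$ and failure probability $\delta/(2(k+1)^2)$, as (5) permits. Outside the failure event,

$$\sum_sd^*(s)\|\hat q_k(s)-q^{\pi_k}(s)\|_\infty\le\frac{C^{\pi^*}}{1-\gamma}\sum_sd_k(s)\Big(\|\hat q_k(s)-f_k(s)\|_\infty+\epsilon\Big)\le\frac{2C^{\pi^*}\epsilon}{1-\gamma}.$$

The failure probabilities sum over $k\ge0$ to less than $\delta$. With probability greater than $1-\delta$, hypothesis 2 of Proposition 3 therefore holds for every $k$, with $\eta=2C^{\pi^*}\epsilon/(1-\gamma)$. The proposition gives both claims for all $N$. ∎
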